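\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}

\begin{document}

\title{A Second Law of Entanglement at Every Error Level for Finite-Dimensional Bipartite Channels and for Ergodic Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The non-asymptotic second law of entanglement bounds the yield of distillation by the cost of preparation, provided that the two errors sum to less than one. We remove this restriction for every finite-dimensional bipartite quantum channel. For any two fixed errors below one, an adaptive protocol with $n$ channel uses yields at most $O(\sqrt n)$ more ebits than are needed to simulate those uses. This remains true if the simulator only has to handle independent copies of an input known in advance, and the order $\sqrt n$ is optimal. It follows that the strong converse distillable entanglement of such a channel is at most its strong converse entanglement cost. We also prove this asymptotic inequality for every stationary ergodic source of bipartite states on separable Hilbert spaces, with no entropy or energy assumption, and we show that it fails for an infinite-dimensional channel.
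\end{abstract}

\section{Introduction}

Two parties restricted to local operations and classical communication (LOCC) cannot gain entanglement by spending ebits on a state and then distilling that state \cite{BDSW96}. Wilde \cite{W21} turned this second law into a one-shot inequality by composing a dilution protocol of error $\varepsilon_1$ with a distillation protocol of error $\varepsilon_2$. Takagi, Regula, and Wilde \cite{TRW22} extended the inequality to the range $\varepsilon_1+\varepsilon_2<1$. The same argument applies to a bipartite channel, that is, an interaction with an input and an output for each party \cite{BHLS03,BDW18,BDWW19,GS19}.

For larger errors the composition says nothing, because the dilution may fail exactly when the distillation would have succeeded. Wilde therefore asked whether
\begin{equation}
\widetilde E_D\le \widetilde E_C, \label{eq:question}
\end{equation}
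where these strong converse quantities are the largest distillation rate and the smallest dilution rate at which the fidelity does not vanish.

For independent copies of a finite-dimensional state, \eqref{eq:question} is now known. It follows from the generalized quantum Stein's lemma \cite{BP10,HY24,L24}, and also from the recent strong converse for entanglement cost \cite{Cost1,Cost2,Cost3}. These results do not settle the case of channels. A distillation protocol can then choose each input using the earlier outputs and a quantum memory of unbounded size, so its state has no product structure. The known strong converse bounds for bipartite channels in \cite{BDW18} are defined without smoothing, and they are not lower bounds on the cost of an approximate simulation. There are strong converses for simulating certain point-to-point channels \cite{Qubit} and for adaptively discriminating two memoryless channels \cite{GJL26}. We know of no result that compares the two tasks at large error for general bipartite channels.

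In this paper we prove such a comparison at every blocklength (Theorem~\ref{thm:main}). Suppose that the four systems of a bipartite channel have dimension at most $d\ge 2$. Then, for $n$ uses and all $\varepsilon_1,\varepsilon_2\in[0,1)$,
\begin{equation}
E_D^{\varepsilon_2}\le E_C^{\varepsilon_1}+t+9d^3\sqrt{nt}, \label{eq:intro}
\end{equation}
where $t=4d^4-\log_2[(1-\varepsilon_1)(1-\varepsilon_2)]$. The left side allows every adaptive LOCC protocol. The right side asks only for a simulation on independent copies of a known input, so the inequality also holds for the usual parallel and sequential costs. For fixed $d\geq 3$, the order $\sqrt{nt}$ cannot be improved.

We then determine what survives without finite dimension. For states, \eqref{eq:question} holds on all separable Hilbert spaces, and independence can be weakened to stationarity and ergodicity (Theorem~\ref{thm:ergodic}). For channels it can fail, with $\widetilde E_C\le1$ and $\widetilde E_D=\infty$ (Proposition~\ref{prop:counter}).

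The main tool (Proposition~\ref{prop:poly}) turns a family of low-fidelity simulations into an operator-valued polynomial. At the origin, this polynomial is an exact multiple of the isometry of the ideal channel uses. Near the point $1$, it creates little more entanglement than the simulations consume. Several earlier ideas enter its construction and use. Restoring a vector to the image of a product isometry is central to \cite{CT26}. Passing from independent inputs to arbitrary ones through the symmetric subspace is the postselection technique \cite{CKR09}, and twirling away a purifying system appears in \cite{CWZ24}. The final estimate on a short arc is of the type studied in \cite{BE97}.

Section~\ref{sec:def} gives the definitions. Section~\ref{sec:main} proves the main theorem in three parts and then proves Proposition~\ref{prop:poly}. Section~\ref{sec:asymp} takes limits, Section~\ref{sec:infinite} treats ergodic sources and infinite dimension, and Section~\ref{sec:disc} discusses other free operations and secret key.

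\section{Definitions}\label{sec:def}

All systems are finite dimensional until Section~\ref{sec:infinite}. We write $\Phi^K$ for the projection onto $|\Phi^K\rangle\coloneqq K^{-1/2}\sum_{i=1}^K|i\rangle|i\rangle$, and $F(\omega,\tau)\coloneqq\|\sqrt\omega\sqrt\tau\|_1^2$ for the fidelity. An unlabeled norm is the Euclidean norm of a vector or the operator norm of an operator. Every separable state $\sigma$ satisfies $\Tr[\Phi^K\sigma]\le1/K$.

Let $\cN$ be a channel from $AB$ to $A'B'$, where Alice holds $A,A'$ and Bob holds $B,B'$. Let $d\ge2$ be an upper bound on the four dimensions. A state is the special case with trivial inputs, and a point-to-point channel is the case with $B$ and $A'$ trivial. Fix an isometric extension $V:\cH\to\cK$ of $\cN$, where $\cH$ is the space of $AB$ and $\cK$ is that of $A'B'E$.

An adaptive protocol with $n$ uses produces a state
\begin{equation}
\omega=(\cL_n\circ\cN\circ\cL_{n-1}\circ\cdots\circ\cN\circ\cL_0)(1). \label{eq:protocol}
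\end{equation}
Here each $\cL_i$ is an LOCC channel, $\cL_0$ has trivial input, and local memories of any size are carried past each use of $\cN$. Define
\begin{equation}
E_D^\varepsilon(\cN,n)\coloneqq\sup\{\log_2K: F(\omega,\Phi^K)\ge1-\varepsilon\},
\end{equation}
where the supremum is over $K$ and all such protocols.

For a state $\tau$ on $\cH$, let $\psi^\tau$ be a purification with reference system $R\cong\cH$, which neither party can access. Define $E_C^\varepsilon(\cN,m)$ to be the least $\log_2L$ such that, for every $\tau$, some LOCC channel $\cL^\tau$ satisfies
\begin{equation}
F\big(\cL^\tau((\psi^\tau)^{\otimes m}\otimes\Phi^L),\,\cN(\psi^\tau)^{\otimes m}\big)\ge1-\varepsilon. \label{eq:sim}
\end{equation}
The parallel cost \cite{BBCW13} requires one simulator for all joint inputs. The sequential cost \cite{W18,BDWW19,GS19} further requires it to withstand adaptive tests. When measured by worst-case fidelity, both are at least $E_C^\varepsilon(\cN,m)$. For a state, our definitions reduce to those of \cite{W21}.

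We also need a norm that measures how much entanglement a linear operator can create. Assign each system to Alice, to Bob, or to the environment. For a vector $\xi$, put
\begin{equation}
\mu(\xi)\coloneqq\max_M\|M^{1/2}\xi\|.
\end{equation}
The maximum is over operators $M\ge0$ on the systems of Alice and Bob with $\Tr[M\sigma]\le1$ for all separable states $\sigma$. We call these operators admissible. The function $\mu$ is a norm, and it is a dual form of the max-relative entropy of entanglement \cite{D09}. For an operator $X$, put
\begin{equation}
\gamma(X)\coloneqq\sup_{\xi\ne0}\frac{\mu((X\otimes I)\xi)}{\mu(\xi)},
\end{equation}
allowing ancillas for all three parties. Then $\gamma$ is a norm, and it is submultiplicative under composition and tensor products. We use four facts.

\begin{enumerate}
\item[(F1)] An operator that factorizes over the three parties has $\gamma(X)\le\|X\|$. An isometric extension $J$ of an LOCC channel has $\gamma(J)\le1$. Indeed, local contractions and adjoints of LOCC channels preserve admissibility, and a contraction on the environment cannot increase $\|M^{1/2}\xi\|$.

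\item[(F2)] Appending $|\Phi^L\rangle$ has $\gamma\le\sqrt L$, by (F1) and the triangle inequality. Also $\|\Phi^K\xi\|^2\le\mu(\xi)^2/K$, because $K\Phi^K$ is admissible.

\item[(F3)] An operator $X$ on $\cH^{\otimes k}$ has $\gamma(X)\le d^{2k}\|X\|$. To see this, expand $X$ in the matrix units of $A^k$.

\item[(F4)] An operator $X$ on $\cH$ or on $\cK$ has $\gamma(X)\le d^2\|X\|_1$. Indeed, a unit vector can be written as $\sum_{i,j}|i\rangle|j\rangle|e_{ij}\rangle$ with $\sum_{i,j}\|e_{ij}\|\le d$. This gives the bound in rank one, and the singular value decomposition gives the rest.
\end{enumerate}

\section{Second law for bipartite channels in the non-asymptotic regime}\label{sec:main}

The main result allows the two tasks to have different blocklengths. Taking $m=n$ gives \eqref{eq:intro}.

\begin{theorem}\label{thm:main}
Let $\cN$ be a bipartite channel whose four systems have dimension at most $d$, where $d\ge2$. For all $m,n\ge1$ and $\varepsilon_1,\varepsilon_2\in[0,1)$,
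\begin{equation}
\frac{E_D^{\varepsilon_2}(\cN,n)}{n}\le\frac{E_C^{\varepsilon_1}(\cN,m)}{m}+\eta+9d^3\sqrt\eta, \label{eq:main}
\end{equation}
where
\begin{equation}
\eta\coloneqq\frac{4d^4}{m}+\frac1m\log_2\frac1{1-\varepsilon_1}+\frac1n\log_2\frac1{1-\varepsilon_2}. \label{eq:eta}
\end{equation}
\end{theorem}

\begin{remark}
The order $\sqrt{nt}$ in \eqref{eq:intro} is already needed for the two-qutrit state that is an ebit with probability $1/2$ and is otherwise erased on both sides. Among $n$ copies, the number $S$ of intact ebits is binomial. For an integer $k$ between $n/2$ and $n$, let $f=\Pr[S\ge k]=\Pr[S\le n-k]$. One can distill $k$ ebits with fidelity at least $f$. From $n-k$ ebits one can prepare the $n$ copies conditioned on $S\le n-k$, which has fidelity $f$ with the target. Take $k=\lceil n/2+\sqrt{nx}\rceil$ with $1\le x\le n/100$. Standard binomial estimates give $f\ge2^{-O(x)}$, while the yield exceeds the cost by at least $2\sqrt{nx}$.
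\end{remark}

\medskip

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
There are three parts. We convert the simulations into a polynomial, substitute it into many runs of the distillation protocol, and apply Jensen's formula.

First, let $\log_2L=E_C^{\varepsilon_1}(\cN,m)$ and fix $0<c<\sqrt{1-\varepsilon_1}$. Given $\tau$, form an operator $W_\tau:\cH^{\otimes m}\to\cK^{\otimes m}$ by appending $|\Phi^L\rangle$, applying an isometric extension of $\cL^\tau$, and applying a contraction from its environment to $E^m$. By \eqref{eq:sim}, Uhlmann's theorem \cite{U76}, (F1), and (F2), the contraction can be chosen so that
\begin{equation}
\begin{gathered}
\|W_\tau\|\le1,\qquad\gamma(W_\tau)\le\sqrt L,\\
\big|\Tr[\tau^{\otimes m}(V^\dagger)^{\otimes m}W_\tau]\big|>c .
\end{gathered}\label{eq:W}
\end{equation}
Put $p\coloneqq(\dim\cH)^2-1<d^4$. Proposition~\ref{prop:poly} below supplies a polynomial $G(z)$, whose coefficients are operators from $\cH^{\otimes m}$ to $\cK^{\otimes m}$, such that for $|z|<1$,
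\begin{align}
G(0)&=c\,V^{\otimes m},\label{eq:G0}\\
\|G(z)\|&\le(1-|z|^2)^{-p},\label{eq:Gnorm}\\
\gamma(G(z))&\le(m+1)^p\sqrt L\;e^{2d^6m|1-z|}.\label{eq:Ggamma}
\end{align}

Second, take a protocol \eqref{eq:protocol} with $f\coloneqq F(\omega,\Phi^K)\ge1-\varepsilon_2$. Let $J_i$ be an isometric extension of $\cL_i$. Then $\xi=J_nVJ_{n-1}\cdots VJ_0$ purifies $\omega$, and $\|\Phi^K\xi\|^2=f$. Run $m$ copies of this protocol side by side, and replace each of the $n$ layers $V^{\otimes m}$ by $G(z)$:
\begin{equation}
\xi(z)\coloneqq J_n^{\otimes m}G(z)J_{n-1}^{\otimes m}\cdots G(z)J_0^{\otimes m}.
\end{equation}
Let $\chi$ be the unit vector $(\Phi^K\xi/\sqrt f)^{\otimes m}$, and consider the scalar polynomial $g(z)\coloneqq\langle\chi|\xi(z)\rangle$. From \eqref{eq:G0} and \eqref{eq:Gnorm},
\begin{equation}
|g(0)|^2=c^{2n}f^m,\qquad|g(z)|^2\le(1-|z|^2)^{-2pn}.\label{eq:g1}
\end{equation}
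The vector $\chi$ lies in the range of $(\Phi^K)^{\otimes m}=\Phi^{K^m}$. Hence (F1), (F2), and \eqref{eq:Ggamma} give
\begin{align}
|g(z)|^2&\le K^{-m}\mu(\xi(z))^2\le K^{-m}\gamma(G(z))^{2n}\nonumber\\
&\le K^{-m}L^n(m+1)^{2pn}e^{4d^6mn|1-z|}.\label{eq:g2}
\end{align}
Neither bound involves the size of the memories.

Third, let $\varphi(\zeta)\coloneqq\zeta(1+\zeta)/2$. Then $\varphi(0)=0$, and for $z=\varphi(e^{i\theta})$ with $0<|\theta|\le\pi$,
\begin{equation}
1-|z|^2=\sin^2(\theta/2),\qquad|1-z|\le\tfrac32|\theta|.
\end{equation}
Set $h(\theta)\coloneqq\frac1{mn}\log_2|g(\varphi(e^{i\theta}))|^2$, $\lambda\coloneqq9d^6$, and
\begin{equation}
\Delta\coloneqq\frac{\log_2K}{n}-\frac{\log_2L}{m}-\frac{2p\log_2(m+1)}{m}.
\end{equation}
Since $6/\ln2<9$, the bound \eqref{eq:g2} gives $h(\theta)\le-\Delta+\lambda|\theta|$. The bound \eqref{eq:g1} gives
\begin{equation}
h(\theta)\le-\frac{2p}{m}\log_2\sin^2(\theta/2),
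\end{equation}
whose right side is nonnegative and has mean $4p/m$ over $[-\pi,\pi]$. Fix $x\in(0,1]$, and use the first bound for $|\theta|\le\pi x$ and the second elsewhere. Jensen's formula for the polynomial $g\circ\varphi$ yields
\begin{align}
\frac{\log_2c^2}{m}+\frac{\log_2f}{n}&\le\frac1{2\pi}\int_{-\pi}^{\pi}h(\theta)\,d\theta\nonumber\\
&\le-x\Delta+\frac{\pi\lambda x^2}{2}+\frac{4p}{m}.
\end{align}
Letting $c^2\to1-\varepsilon_1$, we obtain $\Delta\le\eta/x+\pi\lambda x/2$. The choice $1/x=1+\sqrt{\pi\lambda/(2\eta)}$ gives
\begin{equation}
\Delta\le\eta+\sqrt{2\pi\lambda\eta}\le\eta+8d^3\sqrt\eta.
\end{equation}
Finally, $\ln(m+1)\le\sqrt m$ and $\eta\ge4d^4/m$ imply
\begin{equation}
\frac{2p\log_2(m+1)}{m}\le\frac{d^2\sqrt\eta}{\ln2}\le d^3\sqrt\eta.
\end{equation}
Adding the last two inequalities and optimizing over distillation protocols proves \eqref{eq:main}.
\end{IEEEproof}

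\medskip

It remains to construct the polynomial. We use standard facts about the symmetric subspace, for which see \cite{H13}.

\medskip

\begin{proposition}\label{prop:poly}
Let $c>0$, and suppose that for every state $\tau$ on $\cH$ there is an operator $W_\tau$ satisfying \eqref{eq:W}. Then there is an operator-valued polynomial $G(z)$ satisfying \eqref{eq:G0}--\eqref{eq:Ggamma} for all $|z|<1$.
\end{proposition}

\begin{IEEEproof}
We begin by normalizing the family. Averaging $\pi^{-1}W_\tau\pi$ over permutations $\pi$ of the $m$ copies preserves \eqref{eq:W}, by (F1). We may thus assume that $W_\tau$ intertwines the permutation actions on $\cH^{\otimes m}$ and $\cK^{\otimes m}$. For a fixed operator, the last condition in \eqref{eq:W} is open in $\tau$. By compactness, finitely many operators serve all $\tau$, so we may choose $\tau\mapsto W_\tau$ measurably. After multiplying by a scalar of modulus at most one, we have
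\begin{equation}
\Tr[\tau^{\otimes m}(V^\dagger)^{\otimes m}W_\tau]=c\quad\text{for all }\tau.\label{eq:normalized}
\end{equation}

Let $D\coloneqq\dim\cH\le d^2$, and identify $R$ with $\cH$ through a fixed basis. Put $\cS\coloneqq\Sym^m(\cH\otimes R)$, $\cS'\coloneqq\Sym^m(\cK\otimes R)$, and $s\coloneqq\dim\cS\le(m+1)^p$. For a unit vector $v$, let
\begin{equation}
T_v(z)\coloneqq zI+(1-z)|v\rangle\!\langle v|.
\end{equation}
For a unit vector $u\in\cH\otimes R$, let $\tau(u)$ be its marginal on $\cH$, and abbreviate $(V\otimes I)u$ to $Vu$. With $du$ the uniform probability measure, define
\begin{equation}
\widehat G(z)\coloneqq s\!\int\! du\;T_{Vu}(z)^{\otimes m}(W_{\tau(u)}\otimes I)\,T_u(z)^{\otimes m}.\label{eq:Ghat}
\end{equation}
This operator maps $\cS$ into $\cS'$. It acts on the reference systems, which are absent from the distillation protocol, so we must remove them.

\emph{Removing the reference.} Let $U_1,\dots,U_{D^2}$ be an orthogonal basis of unitaries on $R$, and put $U_0\coloneqq I$. Then
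\begin{equation}
T_u(z)=\sum_{a=0}^{D^2}X_a\otimes U_a,\quad T_{Vu}(z)=\sum_{a=0}^{D^2}Y_a\otimes U_a,
\end{equation}
where $X_0=zI_{\cH}$, $Y_0=zI_{\cK}$, and for $a\ge1$,
\begin{equation}
X_a=\frac{1-z}{D}\Tr_R[|u\rangle\!\langle u|U_a^\dagger],\qquad Y_a=VX_aV^\dagger.
\end{equation}
For a string $\ba=(a_1,\dots,a_m)$, write $X_\ba$, $Y_\ba$, $U_\ba$ for the corresponding tensor products and $|\ba|$ for the number of nonzero entries.

Replacing $u$ by $(I\otimes w)u$, with $w$ unitary on $R$, preserves both $du$ and $\tau(u)$. It conjugates the integrand of \eqref{eq:Ghat} by $I\otimes w^{\otimes m}$. Averaging over $w$ therefore gives
\begin{equation}
\widehat G(z)=s\int du\sum_{\ba,\bb}Y_\ba W_{\tau(u)}X_\bb\otimes Q_{\ba\bb},
\end{equation}
where
\begin{equation}
Q_{\ba\bb}\coloneqq\int dw\;w^{\otimes m}U_\ba U_\bb(w^\dagger)^{\otimes m}.
\end{equation}
The operator $Q_{\ba\bb}$ is a contraction, and it acts nontrivially on at most $|\ba|+|\bb|$ copies. By Schur--Weyl duality, it is a linear combination of permutation operators. On $\cS$, every permutation satisfies $I\otimes\pi=\pi^{-1}\otimes I=\pi^T\otimes I$. Hence $I\otimes Q_{\ba\bb}=Q_{\ba\bb}^T\otimes I$ on $\cS$. We define
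\begin{equation}
G(z)\coloneqq s\int du\sum_{\ba,\bb}Y_\ba W_{\tau(u)}X_\bb\,Q_{\ba\bb}^T .\label{eq:Gdef}
\end{equation}
This is a polynomial in $z$, and
\begin{equation}
G(z)\otimes I=\widehat G(z)\quad\text{on }\cS.\label{eq:agree}
\end{equation}
Since the sum in \eqref{eq:Gdef} treats all copies alike, $G(z)$ also intertwines the permutation actions.

\emph{Value at the origin.} By \eqref{eq:normalized},
\begin{equation}
\widehat G(0)=c\,(V^{\otimes m}\otimes I)\;s\!\int\! du\,|u\rangle\!\langle u|^{\otimes m},
\end{equation}
and $s\int du\,|u\rangle\!\langle u|^{\otimes m}$ is the projection onto $\cS$. The space $\cS$ contains a maximally entangled vector between $\cH^{\otimes m}$ and $R^{\otimes m}$. Applying \eqref{eq:agree} to that vector proves \eqref{eq:G0}.

\emph{Entanglement bound.} For $a\ge1$ we have $\|X_a\|_1=\|Y_a\|_1\le|1-z|/D$. By (F4), each of $\sum_{a\ge1}\gamma(X_a)$ and $\sum_{a\ge1}\gamma(Y_a)$ is at most $d^4|1-z|$. By (F3), $\gamma(Q_{\ba\bb}^T)\le d^{2|\ba|+2|\bb|}$. The triangle inequality in \eqref{eq:Gdef} now gives
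\begin{equation}
\gamma(G(z))\le s\sqrt L\,\big(|z|+d^6|1-z|\big)^{2m},
\end{equation}
which implies \eqref{eq:Ggamma}.

\emph{Operator norm.} The normalized projection onto the top eigenspace of $G(z)^\dagger G(z)$ is a permutation-invariant state, so its canonical purification lies in $\cS$. By \eqref{eq:agree}, it thus suffices to bound $|\langle v'|\widehat G(z)|v\rangle|$ for unit vectors $v\in\cS$ and $v'\in\cS'$. Put $y\coloneqq|z|^2$. Since $\|W_\tau\|\le1$, the Cauchy--Schwarz inequality gives
\begin{multline}
|\langle v'|\widehat G(z)|v\rangle|^2\le s^2\int du\,\langle v'|T_{Vu}(y)^{\otimes m}|v'\rangle\\
\times\int du\,\langle v|T_u(y)^{\otimes m}|v\rangle.\label{eq:CS}
\end{multline}
By Schur's lemma, $\int du\,T_u(y)^{\otimes k}$ acts on $\Sym^k(\cH\otimes R)$ as a scalar $\nu_k$. Evaluating it on $e^{\otimes k}$, for any unit vector $e$, shows that
\begin{equation}
\nu_k=\int du\,\big(y+(1-y)|\langle u|e\rangle|^2\big)^k.
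\end{equation}
In particular, $y^j\nu_{m-j}\le\nu_m$ for $0\le j\le m$.

The second integral in \eqref{eq:CS} equals $\nu_m$. For the first, let $\mathcal C$ be the orthogonal complement of $V\cH\otimes R$ in $\cK\otimes R$. The operator $T_{Vu}(y)$ acts on $\mathcal C$ as the scalar $y$, and
\begin{equation}
\cS'\cong\bigoplus_{j=0}^m\Sym^{m-j}(V\cH\otimes R)\otimes\Sym^j(\mathcal C).
\end{equation}
On the $j$th summand, $\int du\,T_{Vu}(y)^{\otimes m}$ acts as $y^j\nu_{m-j}$. The first integral is therefore at most $\nu_m$, and $\|G(z)\|\le s\nu_m$. This last number is the trace of $T_u(y)^{\otimes m}$ over $\cS$. Since $u^\perp$ has dimension $p$,
\begin{equation}
s\nu_m=\sum_{\ell=0}^my^\ell\dim\Sym^\ell(\mathbb C^p)\le(1-y)^{-p}.
\end{equation}
This proves \eqref{eq:Gnorm}.
\end{IEEEproof}

\section{Second law for bipartite channels in the asymptotic regime}\label{sec:asymp}

The strong converse rates of a bipartite channel are
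\begin{align}
\widetilde E_D(\cN)&\coloneqq\sup_{\varepsilon\in(0,1)}\limsup_{n\to\infty}\frac1nE_D^\varepsilon(\cN,n),\label{eq:EDt}\\
\widetilde E_C(\cN)&\coloneqq\inf_{\varepsilon\in(0,1)}\liminf_{m\to\infty}\frac1mE_C^\varepsilon(\cN,m).\label{eq:ECt}
\end{align}

\begin{corollary}\label{cor:asymp}
Every finite-dimensional bipartite channel satisfies
\begin{equation}
\widetilde E_D(\cN)\le\widetilde E_C(\cN).
\end{equation}
Moreover, let $d$ be as in Theorem~\ref{thm:main}. If $E_D^{\varepsilon_2}(\cN,n)\ge E_C^{\varepsilon_1}(\cN,n)+n\delta$ for some $\delta\in(0,1]$, then
\begin{equation}
(1-\varepsilon_1)(1-\varepsilon_2)\le2^{\,4d^4-n\delta^2/(100d^6)}.\label{eq:exp}
\end{equation}
\end{corollary}

\begin{IEEEproof}
Fix both errors in \eqref{eq:main}. Take the limit superior in $n$ and then the limit inferior in $m$. The correction tends to zero, and optimizing over the errors gives the first claim. For the second, take $m=n$, so that $\delta\le\eta+9d^3\sqrt\eta$. Either $\eta>1$ or $\delta\le10d^3\sqrt\eta$. In both cases $\eta\ge\delta^2/(100d^6)$, which is \eqref{eq:exp}.
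\end{IEEEproof}

\section{Results for ergodic sources and infinite dimension}\label{sec:infinite}

Now let $A$ and $B$ have separable Hilbert spaces. A stationary source is a sequence $\boldsymbol\rho=(\rho_n)_n$ of states on $A^nB^n$ such that tracing out the first or the last pair of $\rho_{n+1}$ gives $\rho_n$. For a bounded self-adjoint operator $X$ on $k$ pairs, let $X_i$ denote $X$ acting on pairs $i+1,\dots,i+k$. The source is ergodic if, for every such $X$, the variance of $\frac1n\sum_{i=0}^{n-k}X_i$ in $\rho_n$ tends to zero. Independent copies of any state form an ergodic source.

Define $\widetilde E_D(\boldsymbol\rho)$ and $\widetilde E_C(\boldsymbol\rho)$ as in \eqref{eq:EDt} and \eqref{eq:ECt}, using the one-shot distillable entanglement and cost of $\rho_n$. Either rate may be infinite.

\begin{theorem}\label{thm:ergodic}
Every stationary ergodic source on separable Hilbert spaces satisfies $\widetilde E_D(\boldsymbol\rho)\le\widetilde E_C(\boldsymbol\rho)$.
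\end{theorem}

The proof adapts the improvement step of Hayashi and Yamasaki \cite{HY24}. They mix free states, whereas we mix distillation tests. Tests are bounded operators, so no entropy needs to be finite.

\begin{IEEEproof}
Let $\cM_n$ be the convex hull of the operators $K\cL^\dagger(\Phi^K)$, where $K\ge1$ and $\cL$ is an LOCC channel on $n$ pairs. Then $I\in\cM_n$, and tensor products of elements of $\cM_n$ and $\cM_k$ lie in $\cM_{n+k}$. If $\sigma$ is prepared by LOCC from $\Phi^L$, then
\begin{equation}
\Tr[M\sigma]\le L\quad\text{for all }M\in\cM_n,\label{eq:cycle}
\end{equation}
because $\Phi^L$ is at most $L$ times a separable state. This is the cyclic bound of \cite{W21}. Define
\begin{equation}
r\coloneqq\sup_{k,M}\frac1k\Tr[\rho_k\log_2M]\in[0,\infty],
\end{equation}
where $M$ ranges over the elements of $\cM_k$ with bounded inverse. We show that $\widetilde E_D\le r\le\widetilde E_C$. Braces will denote spectral projections.

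First we claim that for every $x<r$ there are $M_n\in\cM_n$ such that
\begin{equation}
\Tr[\rho_nP_n]\to1,\qquad P_n\coloneqq\{M_n\ge2^{nx}\}.\label{eq:claim}
\end{equation}
Choose $k$ and $M$ with $r'\coloneqq\frac1k\Tr[\rho_k\log_2M]>x$, and choose $y\in(x,r')$. Let $X=\log_2M$. For $0\le j<k$, let $H_j$ be $1/n$ times the sum of those $X_i$, $0\le i\le n-k$, with $i\equiv j$ modulo $k$. These act on disjoint blocks, so $2^{nH_j}\in\cM_n$. Put
\begin{equation}
M_n\coloneqq\frac1k\sum_j2^{nH_j},\qquad H\coloneqq\frac1k\sum_jH_j.
\end{equation}
The $H_j$ are bounded uniformly in $n$, and their commutators have norm $O(1/n)$. They therefore commute in the $C^*$-algebra of bounded operator sequences modulo sequences tending to zero in norm. In that algebra, convexity of the positive part $t\mapsto t_+$ applies as it does for scalars. Using also $t_+\le2^{nt}$, we get
\begin{align}
(H-y)_+&\le\frac1k\sum_j(H_j-y)_++o(1)I\nonumber\\
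&\le2^{-ny}M_n+o(1)I.
\end{align}
With $Q_n=I-P_n$, this gives $\|Q_n(H-y)_+Q_n\|\to0$, and hence $\|Q_n(H-y)_+\|\to0$. Let $\psi_n$ purify $\rho_n$. Stationarity and ergodicity give $\|(H-r')\psi_n\|\to0$, so $(H-y)_+\psi_n=(r'-y)\psi_n+o(1)$. It follows that $\|Q_n\psi_n\|\to0$, which proves \eqref{eq:claim}.

Next, suppose that $\sigma$ is prepared by LOCC from $\Phi^L$. Measuring $P_n$ and using \eqref{eq:cycle} shows that
\begin{equation}
\sqrt{F(\rho_n,\sigma)}\le\sqrt{L\,2^{-nx}}+\sqrt{\Tr[\rho_nQ_n]}.
\end{equation}
Any fixed positive fidelity thus requires $\log_2L\ge nx-O(1)$. Hence $\widetilde E_C\ge r$.

Finally, suppose that $r<R<\widetilde E_D$. Then there are $f>0$ and infinitely many $n$ admitting an operator $T_n=\cL^\dagger(\Phi^K)$ with $K\ge2^{nR}$ and $\Tr[\rho_nT_n]\ge f$. We work along these $n$. Fix $x<r$ and $\delta>0$, take $M_n$ from \eqref{eq:claim}, and let
\begin{equation}
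N\coloneqq I+M_n+KT_n.
\end{equation}
Let $Z\ge0$ be the outcome of measuring $\frac1n\log_2N$ on $\rho_n$. Since $N/3\in\cM_n$, we have $\mathbb EZ\le r+o(1)$.

Suppose that $0\le T\le I$ and $N\ge2^{nw}T$. Then $Q=\{N<2^{n(w-\delta)}\}$ satisfies $\|T^{1/2}Q\|\le2^{-n\delta/2}$. Splitting $\psi_n$ along $Q$ gives
\begin{equation}
\sqrt{\Tr[\rho_nT]}\le\sqrt{\Pr[Z\ge w-\delta]}+2^{-n\delta/2}.
\end{equation}
Apply this with $(T,w)=(P_n,x)$ and with $(T,w)=(T_n,R)$. We find that $\Pr[Z\ge x-\delta]\to1$ and $\Pr[Z\ge R-\delta]\ge f-o(1)$. As $Z\ge0$,
\begin{equation}
\mathbb EZ\ge x-\delta+f(R-x)-o(1).
\end{equation}
Letting $n\to\infty$, then $\delta\to0$ and $x\to r$, gives $r\ge r+f(R-r)$. This contradiction shows that $\widetilde E_D\le r$.
\end{IEEEproof}

\medskip

For channels, the dimension assumption cannot be dropped.

\begin{proposition}\label{prop:counter}
There is a point-to-point channel on separable Hilbert spaces with $\widetilde E_D=\infty$ and $\widetilde E_C\le1$. The cost bound holds even for sequential simulation against all adaptive tests.
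\end{proposition}

\begin{IEEEproof}
The input space is $\bigoplus_{k\ge1}(\mathbb C^2)^{\otimes k}$. The channel measures $k$. With probability $1/k$ it delivers $k$ and the $k$ qubits to Bob, and otherwise it gives him an erasure flag.

Fix an integer $R\ge1$. In each of $n$ uses, let Alice send halves of $k=Rn$ locally prepared ebits. At least one use succeeds with probability at least $1-e^{-1/R}$. Hence $\widetilde E_D\ge R$ for every $R$.

For the simulation, fix $\delta>0$ and supply $\lfloor(1+\delta)n\rfloor$ ebits. At each use, Alice measures $k$ and tosses the coin herself. She teleports the qubits if the coin calls for it and enough ebits remain, and otherwise she announces an erasure. Under any adaptive test, the true channel delivers $n$ qubits in expectation. By Markov's inequality, it delivers at most $(1+\delta)n$ qubits with probability at least $q\coloneqq\delta/(1+\delta)$. The two processes agree on this event, so their final states dominate a common positive operator of trace at least $q$. Their fidelity is then at least $q^2$ for every $n$. Thus $\widetilde E_C\le1+\delta$.
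\end{IEEEproof}

\section{Discussion}\label{sec:disc}

The proof of Theorem~\ref{thm:main} uses the structure of LOCC only through (F1) and (F2). It therefore holds with the same constants when both tasks may use separable channels. It also holds for completely positive-partial-transpose preserving channels, once admissibility is defined using states with positive partial transpose. For LOCC, the distillation target can be a private state with $K$ key values. One replaces $\Phi^K$ by the projection of the privacy test, which separable states pass with probability at most $1/K$ \cite{WTB17}, and notes that tensor products of privacy tests are privacy tests. Errors can also be measured in normalized trace distance, since distance at most $\varepsilon$ implies fidelity at least $(1-\varepsilon)^2$. This at most doubles the two logarithms in \eqref{eq:eta}.

We have not optimized the dependence on $d$, and we do not know whether it can be made logarithmic. Our results order the two strong converse rates without identifying either one with its vanishing-error counterpart. In particular, they do not decide whether two-way LOCC distillation has a strong converse.

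\end{document}
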